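# Determining the Approximability of Stabilizer Entanglement with Minimal Conditional Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Stabilizer states underlie quantum error correction and measurement-based computation, and quantifying their multipartite entanglement is a long-standing problem. Efficient formulas cover bipartite entanglement and CSS states. For general stabilizer states, the known hardness results restrict the optimization to Pauli eigenstates. We determine how well the unrestricted quantities can be approximated. Our tool is a graphical criterion: on two families of graph states that can encode any graph, the geometric entanglement is given by the size of a smallest conditional set that separates all qubits. The criterion is exact on one family and asymptotically exact on the other. We then show that the geometric measure, relative entropy of entanglement, logarithmic robustness and persistency all have approximation threshold two. A polynomial-time algorithm attains factor two, and any better factor would carry over to vertex cover. By the recent factor-two hardness theorem for vertex cover, this would imply $\mathsf{NP}\subseteq\mathsf{BPP}$. Exact evaluation is NP-hard already for planar graphs of maximum degree three.

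## 1 Introduction

Researchers in quantum information often need to know how far a many-qubit state is from a product state. This distance limits what local measurements can learn about the state [1] and how useful the state is for measurement-based computation [2]. The natural test case is the class of stabilizer states. Each is locally equivalent to a graph state [3], so a graph on $N$ vertices describes a tensor with $2^N$ entries. Since the work of Hein, Eisert and Briegel [4], a central question has been how much of the entanglement of this tensor can be read efficiently from the graph.

Several approaches give positive answers. The entanglement across a fixed cut is a matrix rank over $\mathbb F_2$ [4]. Lower bounds from cuts meet upper bounds from vertex covers for trees, cluster states and other families [1, 4, 5]. Numerical values are available up to eight qubits [6], and moment estimates show that a uniformly random graph state has geometric entanglement $N-o(N)$ [7]. Dartois and Zémor [8] used matroid intersection to compute the geometric entanglement of every CSS state in polynomial time. Their result covers all bipartite graphs.

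Less is known for general graphs. The hardness of tensor norms [9] concerns tensors with arbitrary entries, so it does not apply to stabilizer states. Recently, Grier, Pashayan and Schaeffer [10] proved that finding the nearest product of *Pauli eigenstates* is NP-hard. That restricted optimum always gives an integer, whereas the geometric measure need not be an integer even for five qubits [6]. To our knowledge, the approximation threshold was unknown for both versions, as was the complexity of the unrestricted one.

In this paper, we approach the problem through an idea from causal discovery. Chen et al. [11] expand a contingency table into rank-one slices by conditioning on a set that separates all its variables. Their tensor rank condition identifies the least number of terms with the support size of the smallest such set, and they use it to learn a graph from a tensor. We apply the idea in the opposite direction. Wherever the cost of a rank-one expansion is set by the smallest separator, computing that cost is as hard as finding the size of the separator. For graph states, the expansion given by a separator is known [4]. The difficulty is to show that no choice of product states does better, particularly when the separator contains more than half of the qubits and no cut can certify it. We borrow only the principle from [11], and none of our proofs depends on its theorems.

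We make three contributions.

1. We prove that the smallest separator determines the geometric entanglement, exactly for even subdivisions of any graph and asymptotically for random blow-ups of any graph.
2. We give a factor-two algorithm for a broad class of entanglement measures and show that the factor is optimal.
3. We evaluate these measures on all odd rings with at least nine qubits, and show that locally accessible information is hard to approximate within a polynomial factor.

## 2 Graph States and Entanglement Measures

All graphs are simple, logarithms have base two, and $[n]=\{1,\dots,n\}$. For a graph $H$ on a set $V$ of $N$ vertices, the *graph state* is

$$|H\rangle=2^{-N/2}\sum_{x\in\mathbb F_2^V}(-1)^{q_H(x)}|x\rangle,\qquad q_H(x)=\sum_{uv\in E(H)}x_ux_v .$$

It is fixed by the commuting Pauli operators $K_v=X_v\prod_{u\sim v}Z_u$. Any stabilizer state can be brought to this form in polynomial time by single-qubit Clifford gates [3], so it suffices to treat graph states. A *product state* is a tensor product of $N$ unit vectors of $\mathbb C^2$.

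**Definition 2.1 (Conditional set).** Choose an observable $\sigma_v\in\{X,Y,Z\}$ for each qubit of $|H\rangle$ and measure them all. A set $S\subseteq V$ is a *conditional set* if, for some such choice, the outcomes on $S$ determine all other outcomes. The least size of a conditional set is denoted $s(H)$.

A conditional set writes $|H\rangle$ as a sum of at most $2^{|S|}$ orthogonal rank-one tensors, one for each outcome on $S$. A set that separates all remaining vertices from one another is a vertex cover. Every vertex cover is a conditional set: measure $Z$ on the cover and $X$ elsewhere, and use $K_v$ for each $v$ outside the cover. Hence $s(H)\le\tau(H)$, where $\tau$ is the vertex cover number.

**Definition 2.2 (Entanglement measures).** Let $\phi,\phi_i$ range over product states and $\omega$ over mixtures of product states.

- The *geometric measure* is $E_g(H)=-\log F(H)$, where $F(H)=\max_\phi|\langle\phi|H\rangle|^2$.
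- The *relative entropy of entanglement* is $\min_\omega\,(-\langle H|\log\omega|H\rangle)$.
- The *logarithmic robustness* is $\log\min\{\lambda:|H\rangle\langle H|\preceq\lambda\omega\text{ for some }\omega\}$.
- The *logarithmic nuclear norm* is $2\log\min\{\sum_i|c_i|:|H\rangle=\sum_ic_i\phi_i\}$.
- The *logarithmic orthogonal rank* is $\log R$, where $R$ is the least number of pairwise orthogonal rank-one tensors that sum to $|H\rangle$.
- The *persistency* [12] is the least number of single-qubit projective measurements that leave a product state for every outcome. The *Pauli persistency* [4] allows only Pauli measurements.

The first three coincide on stabilizer states [13]. We treat the whole list at once.

**Definition 2.3 (Admissible measure).** A real function $\mu$ on graphs is *admissible* if $E_g(H)\le\mu(H)\le s(H)$ for every $H$.

**Proposition 2.4.** *Every measure in Definition 2.2 is admissible, and so is $s$.*

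These inequalities are standard, and a proof is included for completeness. A *$c$-approximation* of $\mu$ is a polynomial-time algorithm, possibly randomized, that outputs a number in $[\mu(H),c\,\mu(H)]$ with probability at least $2/3$.

**Our goal** is to find the least $c$ for which an admissible measure has a $c$-approximation.

| Symbol | Meaning |
|---|---|
| $G$, $k$ | a graph to be encoded, and its number of vertices |
| $H$, $N$ | the graph of the state, and its number of qubits |
| $\tau$, $\alpha$ | vertex cover and independence numbers, with $\tau(G)+\alpha(G)=k$ |
| $\Gamma$ | the adjacency matrix of $H$ |
| $\rho(A)$ | the rank of $\Gamma[A,V\setminus A]$ over $\mathbb F_2$ |

*Table 1: Notation.*

## 3 Geometric Entanglement with Graphical Criteria

A smallest vertex cover need not reflect the entanglement. The complete graph has $\tau=N-1$, but its state is locally equivalent to a GHZ state and has $E_g=1$. This section gives two encodings of an arbitrary graph $G$ that rule out such a collapse. All proofs are in the supplementary material.

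**Definition 3.1 (Even subdivision).** An *even subdivision* of $G$ replaces each edge $e$ by a path with $2j_e$ new interior vertices, where $j_e\ge1$.

**Definition 3.2 (Random blow-up).** The *random $M$-blow-up* of $G$ replaces each vertex by a cloud of $M$ vertices. For each edge $uv$ of $G$, every pair consisting of a vertex in the cloud of $u$ and a vertex in the cloud of $v$ is joined independently with probability $1/2$. There are no other edges.

**Theorem 3.3 (Exact graphical criterion).** *If $H$ is an even subdivision of $G$, then every admissible measure satisfies*

$$\mu(H)=\tau(H)=\tau(G)+\sum_{e}j_e .$$

The second equality is due to Poljak [14]. The graphs with all $j_e=1$ are those used in [10] for the Pauli-restricted problem. Theorem 3.3 shows that arbitrary product states do no better on them.

The additive term $\sum_e j_e$ dilutes approximation ratios. The second encoding avoids it, and is the main technical result.

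**Theorem 3.4 (Generic graphical criterion).** *Let $G$ be any graph on $k$ vertices, let $M\ge16$, and let $H$ be the random $M$-blow-up of $G$. With probability at least $1-2^{-kM}$, every admissible measure satisfies*

$$M\tau(G)-5k\sqrt{M\log M}\;\le\;\mu(H)\;\le\;M\tau(G).$$

*The upper bound always holds.*

**Example 3.5 (Beyond every cut).** Let $G$ be the five-cycle. Its blow-up has $5M$ qubits, so no cut carries more than $2.5M$ bits of entanglement. Separating the five clouds requires conditioning on three of them, and Theorem 3.4 gives $E_g(H)=(3-o(1))M$.

The mechanism is as follows. In the $2t$-th moment of an overlap, each cloud contributes a binary code of length $2t$, and adjacent clouds contribute orthogonal codes. A code increases the moment only through coordinates on which its rate exceeds one half. Two orthogonal codes cannot share such a coordinate. Each of the $2t$ coordinates therefore selects an independent set of $G$, whose complement is a separator.

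## 4 Approximating the Entanglement of Graph States

We first construct a small conditional set (Sec. 4.1). We then use the exact criterion to show that evaluation is hard (Sec. 4.2), and the generic criterion to show that the algorithm is optimal (Sec. 4.3).

### 4.1 Finding a small conditional set

The classical factor-two algorithm for vertex cover uses a maximal matching. As the complete graph shows, a matching gives no lower bound on entanglement. We replace it by a maximal set of qubits whose joint state is maximally mixed.

> **Algorithm 1: Finding a conditional set**
>
> **Input:** a graph $H$. **Output:** a conditional set.
>
> 1. Set $A=\emptyset$. While some $v\notin A$ has $\rho(A\cup\{v\})=|A|+1$, add $v$ to $A$.
> 2. For each $v\notin A$, find a nonempty $U_v\subseteq A\cup\{v\}$ such that $g_v=\prod_{u\in U_v}K_u$ acts trivially outside $A\cup\{v\}$.
> 3. Write $g_v=\pm h_v\otimes\sigma_v$, where $h_v$ is a Pauli string on $A$ and $\sigma_v$ acts on $v$.
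> 4. View the $h_v$ as vectors in $\mathbb F_2^{2|A|}$, and choose $B\subseteq V\setminus A$ indexing a basis of their span.
> 5. Return $A\cup B$.

**Theorem 4.1 (Factor-two approximation).** *Algorithm 1 runs in deterministic polynomial time and returns a conditional set $S$ with $|S|\le2E_g(H)$. Hence $\mu(H)\le|S|\le2\mu(H)$ for every admissible $\mu$.*

### 4.2 Hardness of exact evaluation

**Theorem 4.2 (Hardness at degree three).** *Let $\mu$ be admissible. Under deterministic reductions:*

1. *computing $\mu$ with additive error less than $1/2$ is NP-hard on planar graphs of maximum degree three;*
2. *for an absolute constant $\varepsilon_0>0$, approximating $\mu$ within $1+\varepsilon_0$ is NP-hard on graphs of maximum degree three.*

Thus, unless $\mathsf P=\mathsf{NP}$, the polynomial-time result of [8] does not extend from CSS states to all stabilizer states.

### 4.3 Hardness below factor two

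**Proposition 4.3 (Transfer of ratios).** *If an admissible measure has a $c$-approximation, then the vertex cover number has a $c'$-approximation for every $c'>c$.*

Vertex cover is NP-hard to approximate within any factor below $\sqrt2$ [15]. Khot and Regev [16] obtained every factor below $2$ from the Unique Games Conjecture, and a recent preprint [17] proves this unconditionally. Combining [17] with Theorem 4.1 and Proposition 4.3 gives our main result.

**Theorem 4.4 (The threshold is two).** *Every admissible measure has a $2$-approximation. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, none has a $c$-approximation for any $c<2$.*

This is our only use of [17]. Using [15] instead gives the same hardness statement for $c<\sqrt2$.

## 5 Applications

For a ring with an odd number $N$ of qubits, the bounds of [1] place the geometric measure between $(N-1)/2$ and $(N+1)/2$. Every odd ring with $N\ge9$ is an even subdivision of a triangle with $\sum_ej_e=(N-3)/2$. Since a triangle has $\tau=2$, Theorem 3.3 closes this gap.

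**Corollary 5.1 (Odd rings).** *For odd $N\ge9$, every admissible measure of the $N$-qubit ring equals $(N+1)/2$.*

The distance of $\mu$ from $N$ also has an operational meaning. The outcomes of a complete Pauli measurement on a stabilizer state are uniform on an affine subspace, and $s(H)$ is the least possible dimension of that subspace. Hence $N-s(H)$ is the locally accessible information studied in [18] (see also [1]). It is much harder to approximate than $s(H)$.

**Corollary 5.2 (Locally accessible information).** *Let $\mu$ be admissible and $0<\varepsilon<1/3$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the quantity $N-\mu(H)$ has no $N^{1/3-\varepsilon}$-approximation.*

## 6 Discussion and Further Work

The hardness results do not cover the Schmidt measure, which is the logarithm of the ordinary tensor rank. That measure is not admissible. The nine-qubit ring has tensor rank at most $24$ [19], while Corollary 5.1 gives $2^{E_g}=32$. For graph states, the separator principle of [11] therefore governs orthogonal expansions and the nuclear norm on the families above, but non-orthogonal terms can beat it. Algorithm 1 still approximates the Schmidt measure within two, because the rank lies between $2^{|A|}$ and $2^{|A\cup B|}$. We do not know whether that factor is optimal.

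The reduction behind Theorem 4.4 is randomized, and our deterministic reduction gives only the constant $1+\varepsilon_0$. An explicit substitute for the random blow-up would weaken the assumption in Theorem 4.4, for deterministic algorithms, to $\mathsf P\ne\mathsf{NP}$.

## 7 Conclusion

We showed that a smallest separating set determines the multipartite entanglement of graph states on two families that encode arbitrary graphs. This transfers the hardness of vertex cover, with no loss in the ratio, to the geometric measure, relative entropy, robustness and persistency of stabilizer states. A greedy construction of a conditional set attains the matching factor of two.

## References

1. D. Markham, A. Miyake, S. Virmani. Entanglement and local information access for graph states. *New J. Phys.* 9, 194, 2007.
2. D. Gross, S. Flammia, J. Eisert. Most quantum states are too entangled to be useful as computational resources. *Phys. Rev. Lett.* 102, 190501, 2009.
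3. M. Van den Nest, J. Dehaene, B. De Moor. Graphical description of the action of local Clifford transformations on graph states. *Phys. Rev. A* 69, 022316, 2004.
4. M. Hein, J. Eisert, H. J. Briegel. Multiparty entanglement in graph states. *Phys. Rev. A* 69, 062311, 2004.
5. M. Hajdušek, M. Murao. Direct evaluation of pure graph state entanglement. arXiv:1207.5877.
6. X.-Y. Chen. Entanglement of graph states up to 8 qubits. arXiv:0909.1603.
7. S. Ghosh, D. Hangleiter, J. Helsen. Random regular graph states are complex at almost any depth. arXiv:2412.07058.
8. S. Dartois, G. Zémor. The injective norm of CSS quantum error-correcting codes. arXiv:2510.23736.
9. C. Hillar, L.-H. Lim. Most tensor problems are NP-hard. *J. ACM* 60(6), 2013.
10. D. Grier, H. Pashayan, L. Schaeffer. Complexity and applications of nearest stabilizer product state problems. arXiv:2610.02037.
11. Z. Chen, R. Cai, F. Xie, J. Qiao, A. Wu, Z. Li, Z. Hao, K. Zhang. Learning discrete latent variable structures with tensor rank conditions. arXiv:2406.07020.
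12. H. J. Briegel, R. Raussendorf. Persistent entanglement in arrays of interacting particles. *Phys. Rev. Lett.* 86, 910, 2001.
13. M. Hayashi, D. Markham, M. Murao, M. Owari, S. Virmani. Entanglement of multiparty-stabilizer, symmetric, and antisymmetric states. *Phys. Rev. A* 77, 012104, 2008.
14. S. Poljak. A note on stable sets and colorings of graphs. *Comment. Math. Univ. Carolin.* 15, 1974.
15. S. Khot, D. Minzer, M. Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. *Ann. of Math.* 198, 2023.
16. S. Khot, O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *J. Comput. Syst. Sci.* 74, 2008.
17. OpenAI. The factor-two hardness threshold for vertex cover. Preprint, github.com/openai/math, September 2026.
18. K. Goodenough, M. Sales. Asymptotic entanglement in circle stabilizer states and states forbidding arbitrary vertex-minors. arXiv:2608.21526.
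19. L. Schatzki, L. Ma, E. Solomonik, E. Chitambar. Tensor rank and other multipartite entanglement measures of graph states. arXiv:2209.06320.
20. A. Schrijver. *Combinatorial Optimization*, Chapter 42. Springer, 2003.
21. M. Garey, D. Johnson. The rectilinear Steiner tree problem is NP-complete. *SIAM J. Appl. Math.* 32, 1977.
22. P. Alimonti, V. Kann. Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.* 237, 2000.
23. D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory Comput.* 3, 2007.
24. A. Barvinok. Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. *Found. Comput. Math.* 2, 2002.

# Supplementary Material

Appendix A states the results that we quote. Appendix B contains the proofs.

## A Quoted Results

**Fact A.1 (Cut rank [4]).** The reduced state of $|H\rangle$ on $A\subseteq V$ has $2^{\rho(A)}$ nonzero eigenvalues, all equal. A squared overlap with a product state is at most the largest of these, so $E_g(H)\ge\rho(A)$.

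**Fact A.2 (Matroid union; Edmonds and Nash-Williams, see [20]).** If $r$ is the rank function of a matroid on $[n]$, then

$$\max_{A\subseteq[n]}\big(r(A)+r(A^c)\big)=\min_{T\subseteq[n]}\big(2r(T^c)+|T|\big).$$

**Fact A.3 (Hardness).** Each of the following tasks is NP-hard.

- (a) Computing $\tau$ on planar graphs of maximum degree three [21].
- (b) Approximating $\tau$ within $1+\varepsilon_1$ on cubic graphs, for an absolute constant $\varepsilon_1>0$ [22].
- (c) Approximating $\tau$ within any fixed factor below $\sqrt2$ [15], and indeed below $2$ [17].
- (d) Approximating $\alpha$ within $k^{1-\varepsilon}$ on $k$-vertex graphs, for any fixed $\varepsilon>0$ [23].

## B Proofs of Main Results

### B.1 Proof of Proposition 2.4

Measuring a conditional set leaves every other qubit in a Pauli eigenstate. So the persistency is at most the Pauli persistency, which is at most $s(H)$.

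A disentangling protocol with at most $p$ measurements is a binary tree of depth at most $p$. We may assume that no branch measures a qubit twice, since a measured qubit is already decoupled. The projections at the leaves are then orthogonal and sum to the identity. Each maps $|H\rangle$ to a multiple of a product state. Hence the orthogonal rank satisfies $R\le2^p$.

Write $|H\rangle=\sum_{i=1}^Rc_i\phi_i$ with orthonormal product states $\phi_i$, and put $\omega=R^{-1}\sum_i|\phi_i\rangle\langle\phi_i|$. Then

$$\sum_i|c_i|\le\sqrt R,\qquad |H\rangle\langle H|\preceq R\,\omega,\qquad -\langle H|\log\omega|H\rangle=\log R .$$

So the logarithmic nuclear norm, the logarithmic robustness and the relative entropy are at most $\log R$.

For the lower bounds, every mixture $\omega$ of product states has $\langle H|\omega|H\rangle\le F(H)$. Thus $|H\rangle\langle H|\preceq\lambda\omega$ forces $\lambda\ge1/F(H)$, and Jensen's inequality gives $-\langle H|\log\omega|H\rangle\ge E_g(H)$. Finally, any expansion $|H\rangle=\sum_ic_i\phi_i$ gives $1=\langle H|H\rangle\le\sqrt{F(H)}\sum_i|c_i|$. All three quantities are therefore at least $E_g(H)$, which completes the chain. ∎

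### B.2 Proof of Theorem 3.3

Let $P_{2j}$ be the path on the vertices $1,\dots,2j$.

**Lemma B.1.** *For a product state $\phi$ on $2j$ qubits and $a,b\in\mathbb F_2$, put*

$$w(a,b)=2^j\,\big|\langle\phi|Z_1^aZ_{2j}^b|P_{2j}\rangle\big|^2 .$$

*Then $w(a,b)\le1$ for all $a,b$, and $\sum_{a,b}w(a,b)\le2$.*

*Proof.* The adjacency matrix between the odd and even vertices is bidiagonal with unit diagonal, so it has rank $j$. Fact A.1 gives $F(P_{2j})\le2^{-j}$. The operators $Z$ preserve product states, so $w\le1$.

Write $\phi=\phi_1\otimes\phi'\otimes\phi_{2j}$ and $h(y,z)=(\langle y|\otimes\langle\phi'|\otimes\langle z|)\,|P_{2j}\rangle$. If $j=1$, then $|h(y,z)|^2=1/4$. If $j\ge2$, then

$$h(y,z)=\tfrac12\langle\phi'|Z_2^yZ_{2j-1}^z|P_{2j-2}\rangle,$$

where the shorter path has vertices $2,\dots,2j-1$. In both cases $|h(y,z)|^2\le2^{-j-1}$. Now

$$\langle\phi|Z_1^aZ_{2j}^b|P_{2j}\rangle=\sum_{y,z}(-1)^{ay+bz}\,\overline{\phi_1(y)}\;\overline{\phi_{2j}(z)}\;h(y,z).$$

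By Parseval's identity,

$$\sum_{a,b}w(a,b)=2^j\cdot4\sum_{y,z}|\phi_1(y)|^2|\phi_{2j}(z)|^2|h(y,z)|^2\le2 .\qquad∎$$

*Proof of the theorem.* Put $J=\sum_ej_e$. Take a minimum vertex cover of $G$. On each subdivided edge, start from an endpoint in the cover and add the interior vertices in positions $2,4,\dots,2j_e$. This covers $H$, so $\tau(H)\le\tau(G)+J$. Since $E_g\le\mu\le s\le\tau$, it remains to prove $E_g(H)\ge\tau(G)+J$.

Conditioning on the $k$ original vertices gives

$$|H\rangle=2^{-k/2}\sum_{x\in\mathbb F_2^{V(G)}}|x\rangle\otimes\bigotimes_{e=uv}Z_1^{x_u}Z_{2j_e}^{x_v}|P_{2j_e}\rangle .$$

Let $\phi$ be a product state, and let $w_e$ be the function of Lemma B.1 for its restriction to the path on $e$. The restriction of $\phi$ to the original vertices is a unit vector. Cauchy–Schwarz in $x$ therefore gives

$$|\langle\phi|H\rangle|^2\le2^{-k-J}\sum_x\prod_{e=uv}w_e(x_u,x_v).\tag{1}$$

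Each $w_e$ lies in the polytope $\{w\in[0,1]^4:\sum w\le2\}$. Its vertices are the indicators of subsets of $\mathbb F_2^2$ with at most two elements. The sum in (1) is linear and nondecreasing in each $w_e$ separately. Replacing the $w_e$ one at a time, we bound it by the size of

$$\mathcal S=\{x:(x_u,x_v)\in R_e\text{ for every }e=uv\},$$

for some two-element sets $R_e\subset\mathbb F_2^2$.

Every two-element subset of $\mathbb F_2^2$ is an affine line. So $\mathcal S$ is empty or an affine subspace, say of dimension $d$. In the latter case there is a set $I$ of $d$ coordinates on which $\mathcal S$ takes all $2^d$ values. No edge $e$ has both ends in $I$, because $|R_e|=2$. Hence $d\le\alpha(G)$, and (1) gives

$$F(H)\le2^{-k-J+\alpha(G)}=2^{-\tau(G)-J}.\qquad∎$$

### B.3 Proof of Theorem 3.4

For a subspace $L\subseteq\mathbb F_2^n$ and $T\subseteq[n]$, let $L_T$ be the subspace of words of $L$ that vanish outside $T$. Define

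$$\kappa(L)=\max_{T\subseteq[n]}\Big(\dim L_T-\frac{|T|}2\Big).$$

The first lemma is the upper bound in the formula of Dartois and Zémor [8], restated in our notation.

**Lemma B.2.** *If $f:\mathbb F_2\to[0,\infty)$ satisfies $f(0)^2+f(1)^2=1$, then*

$$\sum_{c\in L}\prod_{i=1}^nf(c_i)\le2^{\kappa(L)}.$$

*Proof.* Let $\ell=\dim L$, and let $r(A)$ be the dimension of the projection of $L$ to the coordinates in $A$. This is a matroid rank function, and $r(T^c)=\ell-\dim L_T$. By Fact A.2, some set $A$ has $r(A)+r(A^c)=2\ell-2\kappa(L)$.

Each pattern on $A$ is taken by at most $2^{\ell-r(A)}$ words of $L$. So $\sum_{c\in L}\prod_{i\in A}f(c_i)^2\le2^{\ell-r(A)}$, and likewise for $A^c$. By Cauchy–Schwarz, the sum in the lemma is at most $2^{(2\ell-r(A)-r(A^c))/2}=2^{\kappa(L)}$. ∎

The next lemma is the step that produces a separator of $G$. Orthogonality refers to the standard dot product over $\mathbb F_2$.

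**Lemma B.3.** *Assign a subspace $L^v\subseteq\mathbb F_2^n$ to each vertex $v$ of $G$, so that $L^u\perp L^v$ for every edge $uv$. Then*

$$\sum_v\kappa(L^v)\le\frac n2\,\alpha(G).$$

*Proof.* For each $v$, choose a set $T_v$ that attains the maximum in $\kappa(L^v)$ and is minimal under inclusion among such sets. Let $W\subseteq T_v$ be nonempty. Then $T_v\setminus W$ does not attain the maximum, so

$$\dim L^v_{T_v}-\dim L^v_{T_v\setminus W}>\frac{|W|}2 .\tag{2}$$

The left side is the dimension of the projection of $L^v_{T_v}$ to the coordinates in $W$.

Let $uv$ be an edge, and suppose that $W=T_u\cap T_v$ is nonempty. A word of $L^u_{T_u}$ and a word of $L^v_{T_v}$ are orthogonal, and their supports meet only inside $W$. The projections of these two spaces to $W$ are therefore orthogonal subspaces of $\mathbb F_2^W$. Their dimensions sum to at most $|W|$, which contradicts (2) for $u$ and $v$.

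Hence $T_u\cap T_v=\emptyset$ for every edge. For each $i\in[n]$, the set $\{v:i\in T_v\}$ is thus independent in $G$, and so $\sum_v|T_v|\le n\,\alpha(G)$. Finally, $\dim L^v_{T_v}\le|T_v|$ gives $\kappa(L^v)\le|T_v|/2$. ∎

The last lemma is a standard comparison between a maximum and a moment (see [24]).

**Lemma B.4.** *Let $\phi$ be a product of $N$ independent Haar-random qubit states. For every graph $H$ on $N$ vertices and every integer $t\ge1$,*

$$F(H)^t\le(t+1)^N\,\mathbb E_\phi|\langle\phi|H\rangle|^{2t}.$$

*Proof.* Let $\Pi$ project onto the symmetric subspace of $(\mathbb C^2)^{\otimes t}$, which has dimension $t+1$. A Haar-random qubit state $\varphi$ satisfies $\mathbb E\,|\varphi\rangle\langle\varphi|^{\otimes t}=\Pi/(t+1)$. The right side therefore equals $\|\Pi^{\otimes N}|H\rangle^{\otimes t}\|^2$, where each $\Pi$ acts on the $t$ copies of one qubit.

If $\phi_*$ attains $F(H)$, then $\phi_*^{\otimes t}$ is a unit vector in the range of $\Pi^{\otimes N}$. So this squared norm is at least $|\langle\phi_*|H\rangle|^{2t}$. ∎

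*Proof of the theorem.* Put $N=kM$. The clouds of a minimum vertex cover of $G$ cover $H$, so $\mu(H)\le M\tau(G)$. For the lower bound it suffices to treat $E_g$.

**Step 1: a fixed product state.** Fix $\phi=\bigotimes_a\phi_a$ and an integer $t\ge1$, and put

$$Q=2^{N/2}\langle\phi|H\rangle=\sum_x(-1)^{q_H(x)}\prod_a\overline{\phi_a(x_a)} .$$

Expand $|Q|^{2t}$ as a sum over $2t$ strings $x^1,\dots,x^{2t}$. For each qubit $a$, let $c_a=(x_a^1,\dots,x_a^{2t})\in\mathbb F_2^{2t}$. The only factor of a term that depends on $H$ is

$$(-1)^{\sum_iq_H(x^i)}=\prod_{ab\in E(H)}(-1)^{c_a\cdot c_b}.$$

The edges are independent. So the expectation of this factor is $1$ if $c_a\cdot c_b=0$ for all $a,b$ in adjacent clouds, and is $0$ otherwise.

For a surviving term, let $L^v$ be the span of the vectors $c_a$ in the cloud of $v$. These spaces satisfy the hypothesis of Lemma B.3 with $n=2t$. Take absolute values of the surviving terms, group them by the family $(L^v)$, and let each $c_a$ range over the whole of its space. This gives

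$$\mathbb E_H|Q|^{2t}\le\sum_{(L^v)}\ \prod_v\ \prod_{a\in\text{cloud}(v)}\Big(\sum_{c\in L^v}\prod_{i=1}^{2t}|\phi_a(c_i)|\Big),$$

where the outer sum runs over families that satisfy the hypothesis of Lemma B.3.

By Lemmas B.2 and B.3, each family contributes at most $2^{M\sum_v\kappa(L^v)}\le2^{tM\alpha(G)}$. Every subspace of $\mathbb F_2^{2t}$ is the row space of a $2t\times2t$ matrix, so there are at most $2^{4kt^2}$ families. Since $N-M\alpha(G)=M\tau(G)$, we obtain

$$\mathbb E_H|\langle\phi|H\rangle|^{2t}\le2^{4kt^2-tM\tau(G)}.\tag{3}$$

**Step 2: all product states.** Bound (3) holds for every $\phi$. Averaging it over $\phi$ and applying Lemma B.4 gives

$$\mathbb E_H\,F(H)^t\le(t+1)^N\,2^{4kt^2-tM\tau(G)} .$$

By Markov's inequality, with probability at least $1-2^{-N}$,

$$E_g(H)\ge M\tau(G)-\frac{N\log(2t+2)}t-4kt .\tag{4}$$

**Step 3: the choice of $t$.** Put $z=\sqrt{M\log M}$ and $t=\lceil z/2\rceil$. For $M\ge16$ we have $8\le z\le M/2$, and so $2t+2\le z+4\le M$. Therefore

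$$\frac{N\log(2t+2)}t\le\frac{2kM\log M}{z}=2kz,\qquad 4kt\le2kz+4k\le3kz .$$

Substituting in (4) gives $E_g(H)\ge M\tau(G)-5kz$. ∎

### B.4 Proof of Theorem 4.1

After Step 1 we have $\rho(A)=|A|$, so $|A|\le E_g(H)$ by Fact A.1.

Let $v\notin A$. The rows of $\Gamma[A\cup\{v\},V\setminus(A\cup\{v\})]$ are linearly dependent, since otherwise Step 1 would have added $v$. Let $U_v$ index a nonempty set of rows that sum to zero. Then $g_v$ acts trivially outside $A\cup\{v\}$, as Step 2 requires.

Suppose $g_v$ also acted trivially on $v$. Then $v\notin U_v$, and $v$ would have an even number of neighbours in $U_v$. The rows of $\Gamma[A,V\setminus A]$ indexed by $U_v$ would sum to zero, contradicting $\rho(A)=|A|$. Hence $\sigma_v\in\{X,Y,Z\}$.

For distinct $v,w\notin A$, the operators $g_v$ and $g_w$ commute, and their supports meet only in $A$. So $h_v$ and $h_w$ commute. The vectors $h_v$ therefore span an isotropic subspace of the symplectic space $\mathbb F_2^{2|A|}$, which gives $|B|\le|A|$.

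Measure $Z$ on $A$ and $\sigma_v$ on each $v\notin A$. If $v\notin A\cup B$, then $h_v$ is proportional to $\prod_{b\in B_v}h_b$ for some $B_v\subseteq B$. The operator

$$g_v\prod_{b\in B_v}g_b=\pm\,\sigma_v\prod_{b\in B_v}\sigma_b$$

fixes $|H\rangle$, so the outcomes on $B$ determine the outcome on $v$. Thus $A\cup B$ is a conditional set of size at most $2|A|\le2E_g(H)$. Every step is linear algebra over $\mathbb F_2$ and takes polynomial time. ∎

### B.5 Proof of Theorem 4.2

Let $H$ be the even subdivision of $G$ with all $j_e=1$. This preserves planarity and the bound three on the degree. By Theorem 3.3,

$$\mu(H)=\tau(G)+|E(G)| .$$

An estimate with additive error less than $1/2$ determines this integer, so part 1 follows from Fact A.3(a).

If $G$ is cubic, then $|E(G)|\le3\tau(G)$, and so $\mu(H)\le4\tau(G)$. Subtracting $|E(G)|$ from a $(1+\varepsilon_0)$-approximation of $\mu(H)$ gives a $(1+4\varepsilon_0)$-approximation of $\tau(G)$. Part 2 follows from Fact A.3(b) with $\varepsilon_0=\varepsilon_1/4$. ∎

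### B.6 Proofs of Proposition 4.3 and Theorem 4.4

Fix a rational $\eta\in(0,1)$ with $c/(1-\eta)\le c'$. We may assume that $G$ has an edge, so $\tau(G)\ge1$. Choose $M\ge16$, polynomial in $k$, with $5k\sqrt{M\log M}\le\eta M$, and sample the random $M$-blow-up $H$. By Theorem 3.4, with probability at least $1-2^{-16}$,

$$(1-\eta)M\tau(G)\le\mu(H)\le M\tau(G).$$

Run the $c$-approximation on $H$ and divide its output by $(1-\eta)M$. With probability at least $2/3-2^{-16}$, the result lies in $[\tau(G),c'\tau(G)]$. The median of a constant number of independent repetitions succeeds with probability at least $2/3$. This proves Proposition 4.3.

The first statement of Theorem 4.4 is Theorem 4.1. For the second, suppose $c<2$ and choose $c<c'<2$. Proposition 4.3 and Fact A.3(c) then give $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎

### B.7 Proof of Corollary 5.2

Let $k\ge4$, and let $H$ be the random $M$-blow-up of $G$ with $M=k^2$, so that $N=k^3$. By Theorem 3.4 and $\alpha(G)\ge1$, with probability at least $1-2^{-N}$,

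$$M\alpha(G)\le N-\mu(H)\le M\alpha(G)\big(1+5\sqrt{2\log k}\big).$$

Dividing an $N^{1/3-\varepsilon}$-approximation of $N-\mu(H)$ by $M$ therefore approximates $\alpha(G)$ within $k^{1-3\varepsilon}(1+5\sqrt{2\log k})$. This is at most $k^{1-\varepsilon}$ for large $k$, and smaller instances can be solved exactly. After taking medians as in B.6, Fact A.3(d) gives $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎
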